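# Perfect Recovery Without a Dual Certificate: A Coupling Proof that Graph Structure Helps Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi proved that a convex program combining a graph with node information recovers the latent classes under an explicit deterministic condition. Their proof constructs, tunes and verifies a dual certificate. We give a short proof that compares objective values directly. We complete each block of graph errors to a coupling of two uniform distributions, so that its effect is controlled by a covariance. The node term is controlled by a second covariance, and the Cauchy–Schwarz inequality combines the two bounds. This proves the theorem with all its constants. The same argument weakens the hypothesis on the graph and gives uniqueness when the recovery condition is strict.

## 1 Introduction

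In transductive node classification, the classes of the nodes are inferred from the edges of a graph and from features and labels attached to the nodes. Shahriari-Mehr et al. [1] combine these sources in one convex program, whose atoms represent both a denoised graph and a parameter for each node. Their main theorem [1, Thm. 5.1] guarantees that the true partition is optimal, including on instances where neither of their single-source guarantees applies.

The condition is one scalar inequality, but its proof takes eleven numbered steps and imports a sign calculation from the graph-only analysis. We know of no other proof. This leads us to ask: *can the recovery condition be read directly from the objective?*

We show that it can. At the true solution every atom is constant on every class. We therefore measure a competing solution by the standard deviations of its atoms within the classes, and bound both parts of the objective in these terms. The paper makes three contributions.

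- **One inequality for the graph term.** A coupling argument treats missing and spurious edges together. It yields both graph constants in the theorem, $1-4p$ and $p/(1-p)$.
- **A direct proof of joint recovery.** The proof of Thm. 4.1 has three steps. It uses no dual matrix, no within-class fusion subgradients, no block-matrix criterion and no parameter optimization.
- **A stronger statement from the same proof.** We only need a bound on the fraction of errors between a node and a class. We also obtain a lower bound on the objective gap, and hence uniqueness (Cor. 4.2).

**Paper roadmap.** Sec. 2 credits the earlier ideas we use. Sec. 3 describes the program and its parameters. Sec. 4 states the results and compares the two proofs. App. A contains the proofs, and App. B proves the two elementary lemmas they need.

## 2 Related work

**Joint recovery.** The program, its node parameters and the recovery condition are due to [1]. We keep three ingredients of that proof: linearization at the class centroids, the choice of one exceptional class per atom, and an estimate for centered diagonal forms [1, Lemma D.3]. The last is a form of Le Cam's inequality between total variation and Hellinger distance [2, Lemma 2.3]. We include its short proof, essentially that of [1], as Lemma B.2. No result of [1] is assumed.

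**Graph clustering.** Exactness of semidefinite relaxations is usually proved by dual certificates [3, 4]. Deterministic guarantees in terms of per-node disagreements appear in [5, 6], and our parameter $d_{\max}$ is the disagreement ratio of Jalali and Srebro [6]. Direct estimates of the objective gap give error bounds for random block models in [7, 8]. Our estimates concern a fixed graph and include node losses.

**Regularization and couplings.** Del Pia, Khajavirad and Kunisky [9] analyze a linear relaxation of bisection by adding and removing edges until the graph is regular. Our completion is a fractional analogue. It rests on von Neumann's observation that a doubly substochastic matrix lies below a doubly stochastic one [10], and uses the rank-one formula found in [11, Alg. 2]. The covariance estimate that follows is the calculation behind the expander mixing lemma [12], with the trivial spectral bound.

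**Convex clustering.** Recovery proofs for sum-of-norms clustering typically build fusion subgradients from pairwise differences of the data [13, 14], as does [1]. We use the primal counterpart of that construction, which is the formula for a covariance in terms of pairwise differences.

## 3 Problem setup: the unified program and its parameters

### 3.1 The program and perfect recovery

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph. Its nodes are divided into classes $\mathcal C_1,\dots,\mathcal C_K$, each of size $N=n/K$. Node $v$ has a proper closed convex loss $f_v:\mathbb R^d\to(-\infty,+\infty]$, and $\Theta_f:=\bigcap_v\operatorname{dom}f_v$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

An *atom* $a$ consists of a vector $x_a\in\mathbb R^n$ and a parameter $\vartheta_a\in\Theta_f$. In the notation of [1], $x_a=\sqrt{\lambda_a}\,e_a$. Given $\mu>0$ and $\gamma\ge0$, the program minimizes $\Phi:=G+\mu nH$ over families of atoms, where

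$$
G:=\|L-A\|_1,\qquad
H:=\sum_{a,v}x_a(v)^2f_v(\vartheta_a)+\frac{\gamma}{n}\sum_{u<v}\|\theta_u-\theta_v\|,
\tag{1}
$$

subject to

$$
L=\sum_a x_ax_a^\top,\qquad 0\le L_{uv}\le1,\qquad L_{vv}=1,\qquad
\theta_v=\sum_a x_a(v)^2\vartheta_a .
\tag{2}
$$

In particular, $\sum_a x_a(v)^2=1$ for every $v$. We write sums over atoms as finite sums. The proof is the same for absolutely convergent series or integrals.

**Perfect recovery solution.** The *biased centroids* $\theta_1^\star,\dots,\theta_K^\star$ minimize

$$
\sum_i\sum_{v\in\mathcal C_i}f_v(\theta_i)+\frac{\gamma N^2}{n}\sum_{i<j}\|\theta_i-\theta_j\|.
$$

As in [1], they are distinct points of $\Theta_f$. The *perfect recovery solution* consists of the $K$ atoms $(\mathbf 1_{\mathcal C_i},\theta_i^\star)$. Its matrix $L^\star$ equals $1$ within classes and $0$ between them. We denote its objective values by $G^\star,H^\star,\Phi^\star$.

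### 3.2 Recovery parameters

**Graph parameters.** Let $M_{uv}:=|A_{uv}-L^\star_{uv}|$ indicate the errors in the graph. The fraction of errors between $v$ and $\mathcal C_j$ is $d_{vj}:=\frac1N\sum_{u\in\mathcal C_j}M_{uv}$. Let $\bar d_{ij}$ be its average over $v\in\mathcal C_i$, and set

$$
d_{\max}:=\max_{v,j}d_{vj},\qquad
p_{\max}:=\max_{i,j}\Big(\bar d_{ij}+2\max_{v\in\mathcal C_i}|d_{vj}-\bar d_{ij}|\Big).
$$

The second quantity is the misconnection rate of [1]. By the triangle inequality, $d_{\max}\le p_{\max}$.

**Within-class variability.** Put

$$
g_{ij}:=\frac{\theta_i^\star-\theta_j^\star}{\|\theta_i^\star-\theta_j^\star\|},\qquad
\omega_i:=\frac{\gamma}{K}\sum_{j\ne i}g_{ij}.
$$

Following [1, App. C.1], all node parameters refer to one family of subgradients $s_v\in\partial f_v(\theta_i^\star)$, $v\in\mathcal C_i$, whose average over $\mathcal C_i$ is $-\omega_i$. This is the first-order condition for the centroids. Define

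$$
\rho:=\max_i\max_{u,v\in\mathcal C_i}\|s_u-s_v\|,\qquad r_{\max}:=(\rho-\gamma/K)_+ .
$$

In [1] the family is chosen to minimize the spread in each class. Our proof allows any choice.

**Curvature and separation.** For $\vartheta\in\Theta_f$, the smallest Bregman gap in class $i$ is

$$
D_i(\vartheta):=\min_{v\in\mathcal C_i}\big[f_v(\vartheta)-f_v(\theta_i^\star)-\langle s_v,\vartheta-\theta_i^\star\rangle\big]\ge0 .
$$

The coefficient $\zeta$ is the least nonnegative constant such that

$$
\|\vartheta-\theta_i^\star\|^2\le4\zeta D_i(\vartheta)\qquad\text{for all } i \text{ and all }\vartheta\in\Theta_f,
\tag{3}
$$

with $\zeta=\infty$ if there is none. For $R\ge0$, the centroids are *node-wise $R$-separable* if each $\vartheta\in\Theta_f$ satisfies $D_i(\vartheta)\le R$ for at most one $i$.

## 4 Recovery from both sources

### 4.1 Recovery guarantee

The optimality assertion below, with $p=p_{\max}$, is exactly [1, Thm. 5.1].

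**Theorem 4.1.** *Suppose that $0<\mu<\infty$, that $\zeta<\infty$, and that the centroids are node-wise $R$-separable. Take any $p$ with $d_{\max}\le p<1/4$, and define*

$$
b:=\frac{p}{1-p},\qquad T:=\Big(\sqrt{K\mu R}-\sqrt{1-4p}\Big)_+^2,
$$

$$
\kappa:=\frac{2(K-1)b^2}{T-(K-2)b+\sqrt{T^2-2(K-2)bT+K^2b^2}},
$$

*with $\kappa:=0$ when $(K-1)b=0$. If*

$$
B:=K\mu\zeta r_{\max}^2\ \le\ \hat B:=1-4p-\kappa,
\tag{4}
$$

*then the perfect recovery solution is a global minimizer of (1)–(2). More precisely, every feasible point satisfies*

$$
\Phi-\Phi^\star\ \ge\ (\hat B-B)\sum_i\sum_{u,v\in\mathcal C_i}(1-L_{uv}).
\tag{5}
$$

The formula for $\kappa$ has a simple meaning. When $(K-1)b>0$, it gives the positive root of $\kappa^2+(T-(K-2)b)\kappa-(K-1)b^2=0$. This equation rearranges to

$$
\frac{b}{\kappa+b}+\frac{(K-1)b}{\kappa+b+T}=1.
\tag{6}
$$

Identity (6) normalizes a weighted Cauchy–Schwarz inequality in which all classes but one receive an extra weight $T$ from separation.

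**Corollary 4.2 (Uniqueness).** *If (4) is strict, every minimizer has $L=L^\star$ and $\theta_v=\theta_i^\star$ for all $i$ and all $v\in\mathcal C_i$.*

**Remark 4.3 (The graph hypothesis is strictly weaker).** Let $K=2$ and $N=20$, and obtain $A$ from $L^\star$ by deleting three edges at one node. Then $p_{\max}=0.285$, so [1, Thm. 5.1] does not apply. Thm. 4.1 allows $p=d_{\max}=0.15$. Since (6) implies $\kappa\le(K-1)b$, it gives $\hat B>0.22$ for every $R$.

### 4.2 Comparison with the certificate proof

Each step of our proof replaces a construction in [1].

| Task | Proof in [1, App. C.1] | Proof in App. A |
|---|---|---|
| Graph errors | Build and project a weighted dual matrix, check four types of entries, choose its weights and shift, and bound its blocks in spectral norm | Bound one covariance |
| Node variability | Construct and rescale within-class subgradients, then track their residuals | Bound one covariance in two ways and take the smaller bound |
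| Combination | Split the Bregman gap with a free parameter, apply a block-matrix criterion, optimize the split and invert a scalar function | Complete a square and apply Cauchy–Schwarz |

The improvement from $p_{\max}$ to $d_{\max}$ comes from the first row. The certificate centers the error matrix by subtracting row and column means. Its sign check then uses $d_{uj}+d_{vi}-\bar d_{ij}\le p$, which leads to $p_{\max}$. We equalize the row and column sums by adding nonnegative mass, which only requires $d_{\max}\le p$.

**Conclusion.** The joint recovery condition follows from two covariance estimates. The graph penalizes the variation of an atom within a class, while spurious edges can reward an atom that varies on several classes at once. Separation adds a penalty on all but one of those classes. Condition (4) ensures that the penalties prevail after the node variability has been paid for.

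## A Proofs for the Joint Problem

### A.1 Proof of Theorem 4.1

Fix a feasible point. Write $\mathbb E_i$ for the average over $v\in\mathcal C_i$, and $\mathbb E_{ij}$ for the average over $(u,v)\in\mathcal C_i\times\mathcal C_j$. Let $t_{ai}$ be the root mean square of $x_a$ on $\mathcal C_i$, and let $\sigma_{ai}\le t_{ai}$ be its standard deviation there. Put $S_{ij}:=\sum_a\sigma_{ai}\sigma_{aj}$. By (2),

$$
S_{ii}=\sum_a\big[\mathbb E_i\,x_a(v)^2-(\mathbb E_i\,x_a(v))^2\big]=\mathbb E_{ii}(1-L_{uv}).
\tag{7}
$$

**Step 1: the graph term.** Fix a block $\mathcal C_i\times\mathcal C_j$, allowing $i=j$. Let $X_{uv}:=|L_{uv}-L^\star_{uv}|$, which equals $1-L_{uv}$ if $i=j$ and $L_{uv}$ otherwise. Moving from $L^\star$ to $L$ costs $X_{uv}$ on a correct entry of $A$ and saves $X_{uv}$ on an erroneous one. The block therefore contributes $N^2(P-Q)$ to $G-G^\star$, where

$$
P:=\mathbb E_{ij}[(1-M_{uv})X_{uv}]\ge0,\qquad Q:=\mathbb E_{ij}[M_{uv}X_{uv}].
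$$

Since $M$ is symmetric and $d_{\max}\le p$, the row and column sums of this block of $M$ are at most $pN$. Lemma B.1 gives a distribution $\pi$ on the block with uniform marginals and $M_{uv}\le pN^2\pi_{uv}$. A covariance is bounded by the product of the standard deviations, so

$$
\big|\mathbb E_\pi X_{uv}-\mathbb E_{ij}X_{uv}\big|
=\Big|\sum_a\operatorname{Cov}_\pi\big(x_a(u),x_a(v)\big)\Big|\le S_{ij}.
$$

As $X\ge0$, we obtain

$$
Q\le p\,\mathbb E_\pi X_{uv}\le p\,(P+Q+S_{ij}).
\tag{8}
$$

If $i=j$, then $P+Q=S_{ii}$ by (7), so $Q\le2pS_{ii}$ and $P-Q\ge(1-4p)S_{ii}$. If $i\ne j$, solving (8) for $Q$ gives $Q\le b(P+S_{ij})\le P+bS_{ij}$, because $b\le1$. Summing over the blocks,

$$
\frac{G-G^\star}{N^2}\ \ge\ (1-4p)\sum_iS_{ii}-b\sum_{i\ne j}S_{ij}.
\tag{9}
$$

**Step 2: the node term.** For $v\in\mathcal C_i$, the definition of $D_i$ and (2) give

$$
\sum_ax_a(v)^2f_v(\vartheta_a)-f_v(\theta_i^\star)\ \ge\ \langle s_v,\theta_v-\theta_i^\star\rangle+\sum_ax_a(v)^2D_i(\vartheta_a).
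$$

For $u\in\mathcal C_j$ with $j\ne i$, since $g_{ij}$ is a unit vector,

$$
\|\theta_v-\theta_u\|-\|\theta_i^\star-\theta_j^\star\|\ \ge\ \langle g_{ij},\theta_v-\theta_i^\star\rangle+\langle g_{ji},\theta_u-\theta_j^\star\rangle .
$$

Sum the first inequality over nodes, and the second over unordered between-class pairs with weight $\gamma/n$. The coefficient of $\theta_v-\theta_i^\star$ is then $\delta_v:=s_v+\omega_i$. Keeping the within-class fusion terms as they are, we get

$$
\frac{H-H^\star}{N}\ \ge\ \sum_i\Big[\sum_at_{ai}^2D_i(\vartheta_a)+\frac{\gamma}{K}U_i+\Lambda_i\Big],
\tag{10}
$$

where $U_i:=\tfrac12\mathbb E_{ii}\|\theta_u-\theta_v\|$ and $\Lambda_i:=\mathbb E_i\langle\delta_v,\theta_v-\theta_i^\star\rangle$.

On each class the vectors $\delta_v$ have mean zero and diameter at most $\rho$. Thus $\Lambda_i$ is a covariance, and we can expand it over pairs or over atoms:

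$$
\Lambda_i=\tfrac12\mathbb E_{ii}\langle\delta_u-\delta_v,\theta_u-\theta_v\rangle
=\sum_a\mathbb E_i\big[\langle\delta_v,\vartheta_a-\theta_i^\star\rangle\,x_a(v)^2\big].
$$

The first form gives $|\Lambda_i|\le\rho U_i$. Apply Lemma B.2 to each term of the second, with $\ell=\rho\|\vartheta_a-\theta_i^\star\|$. This gives $|\Lambda_i|\le\rho V_i$, where $V_i:=\sum_a\|\vartheta_a-\theta_i^\star\|\,t_{ai}\sigma_{ai}$. Since $\rho\le\gamma/K+r_{\max}$,

$$
|\Lambda_i|\le\rho\min\{U_i,V_i\}\le\frac{\gamma}{K}U_i+r_{\max}V_i .
$$

Set $z_{ai}:=t_{ai}\sqrt{K\mu D_i(\vartheta_a)}$. By (3), $K\mu\,r_{\max}V_i\le2\sqrt B\sum_az_{ai}\sigma_{ai}$. Multiplying (10) by $K\mu$ therefore yields

$$
\frac{\mu n(H-H^\star)}{N^2}\ \ge\ \sum_{a,i}\big(z_{ai}^2-2\sqrt B\,z_{ai}\sigma_{ai}\big).
\tag{11}
$$

**Step 3: adding the bounds.** Add (9) and (11), write $1-4p=(\hat B-B)+B+\kappa$, and complete the square. The result is

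$$
\frac{\Phi-\Phi^\star}{N^2}\ \ge\ (\hat B-B)\sum_iS_{ii}+\sum_aW_a,
\tag{12}
$$

where

$$
W_a:=\sum_i\Big[(\kappa+b)\sigma_{ai}^2+\big(z_{ai}-\sqrt B\,\sigma_{ai}\big)^2\Big]-b\Big(\sum_i\sigma_{ai}\Big)^2 .
$$

By (7), inequality (5) follows once every $W_a$ is nonnegative. If $(K-1)b=0$, then $W_a$ is a sum of squares, so assume $(K-1)b>0$.

Fix $a$. By separability there is an index $i_0$ with $D_i(\vartheta_a)>R$ for all $i\ne i_0$. For these $i$, the bounds $t_{ai}\ge\sigma_{ai}$ and $B\le1-4p$ give

$$
z_{ai}-\sqrt B\,\sigma_{ai}\ge\big(\sqrt{K\mu R}-\sqrt{1-4p}\big)\sigma_{ai},
\qquad\text{hence}\qquad
\big(z_{ai}-\sqrt B\,\sigma_{ai}\big)^2\ge T\sigma_{ai}^2 .
$$

Put $w_{i_0}:=\kappa+b$, and $w_i:=\kappa+b+T$ for $i\ne i_0$. Identity (6) says that $\sum_i1/w_i=1/b$. By Cauchy–Schwarz,

$$
W_a\ \ge\ \sum_iw_i\sigma_{ai}^2-\frac{\big(\sum_i\sigma_{ai}\big)^2}{\sum_i1/w_i}\ \ge\ 0. \qquad\blacksquare
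$$

### A.2 Proof of Corollary 4.2

At a minimizer the left side of (12) is zero. Since $\hat B>B$, every $\sigma_{ai}$ vanishes, and then $W_a=\sum_iz_{ai}^2$ vanishes too. Thus each $x_a$ is constant on each class, which gives $L_{uv}=L_{vv}=1$ within classes.

If $x_a$ is nonzero on $\mathcal C_i$, then $z_{ai}=0$ forces $D_i(\vartheta_a)=0$, so $\vartheta_a=\theta_i^\star$ by (3). Hence $\theta_v=\theta_i^\star$ on $\mathcal C_i$. The centroids are distinct, so no atom is nonzero on two classes. Therefore $L_{uv}=0$ between classes. $\blacksquare$

## B Lemmas

**Lemma B.1 (Completion to a coupling).** *Let $M$ be a nonnegative $N\times N$ matrix whose row and column sums are at most $pN$. There is a probability distribution $\pi$ on pairs $(u,v)$ with uniform marginals and $M_{uv}\le pN^2\pi_{uv}$.*

*Proof.* If $p=0$, take $\pi$ uniform. Otherwise let $\pi^0:=M/(pN^2)$. Let $\alpha_u\ge0$ and $\beta_v\ge0$ be the amounts by which its row and column sums fall short of $1/N$. Both families sum to $\eta:=1-\sum_{u,v}\pi^0_{uv}$. Take $\pi:=\pi^0$ if $\eta=0$, and $\pi_{uv}:=\pi^0_{uv}+\alpha_u\beta_v/\eta$ otherwise. $\blacksquare$

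**Lemma B.2 (Covariance with a square).** *Let $c$ and $x$ be real random variables on a finite probability space, with $\mathbb Ec=0$ and $\max c-\min c\le\ell$. If $x$ has root mean square $t$ and standard deviation $\sigma$, then $|\mathbb E[cx^2]|\le\ell\,t\sigma$.*

*Proof.* Let $c_0$ be the midpoint of the range of $c$. Both $c$ and $x^2-t^2$ have mean zero, so $\mathbb E[cx^2]=\mathbb E[(c-c_0)(x-t)(x+t)]$. By Cauchy–Schwarz,

$$
|\mathbb E[cx^2]|\le\frac\ell2\sqrt{\mathbb E(x-t)^2\;\mathbb E(x+t)^2}
=\frac\ell2\sqrt{4t^4-4t^2(\mathbb Ex)^2}=\ell\,t\sigma. \qquad\blacksquare
$$
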